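# Publishing Noisy Records Unaltered: Differential Privacy from Measurement Noise and Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

Measured data are noisy before any privacy mechanism touches them. Moataz and Ramon proposed using this noise to release one unaltered record as a private quantile. We show that the dataset itself can be published after a limited number of deletions. We assume that the noise is independent across individuals and hidden from the adversary, and we protect the true values, which may be arbitrary.

For Gaussian noise of scale $\sigma$ in fixed dimension $d$, our mechanism is $(\epsilon,\delta)$-differentially private and deletes $O(L/\epsilon)$ records from each cell of a grid of side $\Theta(\sigma/\sqrt L)$, where $L=\log(en/\delta)$. Crowds of about $1/\epsilon$ records therefore suffice, whereas shuffling needs $1/\epsilon^2$. For $\delta\ll\epsilon$, the number of deletions is optimal up to a factor $O(L^{d+1})$ on every dataset that has no crowd of order $1/\epsilon^2$ at scale $\sigma\sqrt L$. For noise whose densities are locally bounded below and Hölder of order $\beta$, the worst-case crowd size is $\epsilon^{-\max\{1,\,2d/(d+2\beta)\}}$ up to logarithmic factors, when $\delta\le\epsilon^4$.

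## 1 Introduction

Differential privacy (DP) [DMNS06] is usually obtained by perturbing a statistic or by generating synthetic data. Many users of medical, administrative and scientific data would prefer the records themselves, with every published value an actual observation. This is one reason why suppression-based methods such as $k$-anonymity [Swe02] remain in use despite their weaker guarantees.

Actual observations are often already random. A sensor or an assay reports $Y_i=x_i+\sigma Z_i$, where $x_i$ is the sensitive value and $Z_i$ is Gaussian. Moataz and Ramon [MR, Section 5] asked whether this noise can replace the noise added by a private quantile mechanism. Their mechanism selects an interval and, when that interval is centered on a record, returns the record unchanged. We study the general form of their question: **how much of a noisy dataset can be published unchanged, with differential privacy for the true values?**

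There are two obstacles. First, the noise in a single record gives little protection, since a change of $\sigma$ in $x_i$ is detected with constant advantage. Second, hiding the record among others helps slowly. If $n$ records are published in random order, their sum has standard deviation $\sigma\sqrt n$, and one person can shift it by $\sigma$. This forces $\epsilon+\delta=\Omega(n^{-1/2})$, so a crowd of order $1/\epsilon^2$ is needed.

For discrete data one can do better, by deleting about $1/\epsilon$ copies of each value. Continuous records have no copies, and their exact positions carry information. Our solution is to delete records at a rate that is itself a secret, random function of position. Our contributions are:

- A mechanism that only deletes, and that is private under locally smooth noise (Section 4). In fixed dimension it deletes $\tilde O(\epsilon^{-\max\{1,2d/(d+2\beta)\}})$ records per cell, where $\beta$ is the order of smoothness. It remains private alongside an ordinary DP analysis of the full data that is fixed in advance.
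- For Gaussian noise, a bound of $O(L/\epsilon)$ deletions per cell, with no bound on the true values and only a lower bound on the noise level (Section 5). On a bounded range, all quantiles lying in crowded cells can then be released as actual records, with rank error $\tilde O(1/\epsilon)$.
- Lower bounds that match up to logarithmic factors (Section 6). For Gaussian noise they hold on each individual dataset without crowds of order $1/\epsilon^2$. We also show that pure DP and polynomial dependence on the dimension are out of reach.

Section 2 gives the model and Section 3 discusses earlier work. Sections 4 to 6 state the results, and Section 7 describes their limits. All proofs are in the appendix.

## 2 Preliminaries

We fix the number of individuals $n$, the dimension $d$, and parameters $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. We use the following notation:

- $L=\log(en/\delta)$.
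- For $\beta>0$, let $\ell$ be the largest integer strictly below $\beta$. The norm $\|f\|_\beta$ is the maximum of the sup norms of the derivatives of $f$ of order at most $\ell$ and the $(\beta-\ell)$-Hölder constants of those of order $\ell$.
- $\mathcal R(\beta,H)$ is the set of probability densities $\rho$ on $[0,1]^d$ with $\rho\ge1/2$ and $\|\rho\|_\beta\le H$.
- $C$ and $c$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $d,\beta,H$.

**Definition 2.1 (Measurement model).** Individual $i$ has a *true value* $x_i$. The *records* $Y_1,\dots,Y_n\in\mathbb R^d$ are independent, and $Y_i$ has density $p_i(\cdot\mid x_i)$. The curator sees only the records $Y$.

**Definition 2.2 (Privacy for the true values).** A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-DP for the true values* if, for all $x,x'$ differing in one entry and all events $E$,
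$$\mathbb P_x(\mathcal M(Y)\in E)\le e^\epsilon\,\mathbb P_{x'}(\mathcal M(Y)\in E)+\delta .$$
The probability is over both the measurement noise and the mechanism. A mechanism is *$(\epsilon,\delta)$-DP for the records* if the corresponding inequality holds for any two fixed multisets of records that differ by adding or removing one element.

**Definition 2.3 (Deletion mechanism).** A deletion mechanism outputs an unordered sub-multiset $S$ of $Y$.

**Definition 2.4 (Regular noise).** Partition $\mathbb R^d$ into a grid of cubes of side $h$, called *cells*. A cell is *regular* for $(i,x_i)$ if the conditional density of $Y_i$ on that cell, rescaled to $[0,1]^d$, belongs to $\mathcal R(\beta,H)$. The noise is *$(\beta,H,h,\zeta)$-regular* if, for all $i$ and $x_i$, the record $Y_i$ falls in a regular cell with probability at least $1-\zeta$.

## 3 Related work

**Private quantiles and noise in the data:**

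Private quantile mechanisms [Smi11, KSS22, IBK+25] output newly generated values. The model of Definition 2.1 with Gaussian noise, and the goal of returning a noisy record as it stands, are taken from [MR]. We do not use any theorem of that paper. Noiseless privacy [BBG+11] also draws on randomness in the data, but it places a distribution on the sensitive values themselves.

**Amplification by shuffling:**

Shuffling $n$ locally randomized reports improves a constant privacy parameter to order $n^{-1/2}$ [EFM+19, CSU+19, BBGN19, FMT21]. For sufficiently smooth noise, we show that a shuffler who may also inspect and drop reports achieves order $n^{-1}$, up to a logarithm. Our Lemma A.1 uses the blanket decomposition of [BBGN19].

**Sampling and suppression:**

Sampling gives DP when rare values are absent, or are generalized and suppressed [CM06, LQS12, GHLP12]. These results keep an $O(\epsilon)$ fraction of the data and rely on repeated or coarsened values. Noisy thresholding of counts [KKMN09] and the random dropping of reports from each crowd in Prochlo [BEM+17] protect discrete labels, and the first step of our mechanism is of this kind. The effect of suppression before a DP mechanism is studied in [MPS26]. We know of no earlier private mechanism that publishes most of a crowd of $o(1/\epsilon^2)$ continuous records unaltered.

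**Techniques:**

The operator $D_w$ of Section 4.2 is, up to normalization, the generator of a spatial death process, as in Stein's method for point processes [BB92]. Two of our lower bounds adapt the tracing method [BUV14, DSS+15].

## 4 Differentially private release by deletion

### 4.1 Smooth Deletion Mechanism - SDM

Set
$$J=\left\lceil\frac{\log_2(1/\epsilon)}{\beta+\min\{\beta,d/2\}}\right\rceil,\qquad \Gamma=\sum_{j=0}^J2^{j(d/2-\beta)},\qquad s=\left\lceil100L\left(\frac{\Gamma}{\epsilon}+\frac{4^{-\beta J}}{\epsilon^2}\right)\right\rceil .$$
Then $s\ge100L/\epsilon$, and summing the geometric series gives
$$s\le CL\cdot\begin{cases}\epsilon^{-1}&\text{if }\beta>d/2,\\ \epsilon^{-1}\log(e/\epsilon)&\text{if }\beta=d/2,\\ \epsilon^{-2d/(d+2\beta)}&\text{if }\beta<d/2.\end{cases}\tag{1}$$

**Definition 4.1 (Deletion field).** Let $M$ be the number of monomials in $d$ variables of degree less than $\beta$. Take a level $0\le j\le J$, a dyadic subcube of $[0,1]^d$ of side $2^{-j}$, and one of these monomials. Let $\psi_\iota$ be that monomial in the coordinates that map the subcube onto $[0,1]^d$, extended by zero outside the subcube. Put
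$$\varphi_\iota=\left(\frac{2^{j(d/2-\beta)}}{M\Gamma}\right)^{1/2}\psi_\iota,\qquad W=\sum_\iota g_\iota\varphi_\iota,$$
where the $g_\iota$ are independent standard Gaussians. Each $W(y)$ has variance at most $1$.

**Definition 4.2 (Smooth Deletion Mechanism).** Given the records and the parameters $n,h,\beta,\epsilon,\delta$:

1. For each cell $Q$ with $N_Q\ge1$ records, draw $\hat N_Q=N_Q+\mathrm{Lap}(1/\epsilon)$. Call $Q$ *open* if $\hat N_Q\ge2s$. Delete all records outside the open cells.
2. In each open cell, identified with $[0,1]^d$, draw an independent secret copy of $W$. Keep each record $y$ independently with probability $e^{-\max\{\tau(y),0\}}$, where
$$\tau(y)=\frac{s}{\hat N_Q}\left(1+\frac{W(y)}{\sqrt{2L}}\right).$$
3. Output the multiset $S$ of kept records.

**Theorem 4.3 (SDM guarantees).**

*(a) For every $Y$, each cell loses at most $5s$ records in expectation. With probability at least $1-\delta$, no cell loses more than $5s$ records.*

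*(b) If the noise is $(\beta,H,h,\zeta)$-regular and $\epsilon\le c$, then SDM is $(C\epsilon,\,C(\delta+n\zeta))$-DP for the true values. So is the pair $(\mathcal A(Y),S)$, for any mechanism $\mathcal A$ that is fixed in advance, uses independent randomness, and is $(\epsilon,\delta)$-DP for the records.*

The proof is in Appendix A.4. Given a target budget, one divides $\epsilon$ and $\delta$ by a constant, which does not affect (1).

### 4.2 From weighted averages to individual privacy

Let $F$ be a measurable function from finite multisets in $[0,1]^d$ to $[0,1]$. We think of $F(Z)$ as the probability of an output event when one cell contains the records $Z$. For $|Z|=k$ and a bounded weight function $w$, define
$$D_wF(Z)=\frac1k\sum_{y\in Z}w(y)\big(F(Z\setminus y)-F(Z)\big),\qquad \bar F(Z)=\frac1k\sum_{y\in Z}F(Z\setminus y).$$

DP for the records asks that every difference $F(Z\setminus y)-F(Z)$ be small. This is impossible if $y$ is likely to be published. The secret field makes suitable weighted averages of these differences small.

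**Lemma 4.4.** *Fix a cell $Q$, the records outside it, and an event for $(\mathcal A(Y),S)$. Let $F(Z)$ be the probability of the event when $Q$ contains $Z$. Let $w=\sum_\iota w_\iota\varphi_\iota$ satisfy $\|w\|_\infty\le K$ and $(\sum_\iota w_\iota^2)^{1/2}\le K\Gamma$. Then, whenever $|Z|\ge s$,*
$$|D_wF(Z)|\le CK\big(\epsilon(F(Z)+\bar F(Z))+\delta\big).$$

The next lemma is the main step. It shows that measurement noise turns control of just two weighted averages into privacy for an individual. It applies to any $F$.

**Lemma 4.5 (Transfer lemma).** *Let $m\ge10L$, let $\rho_0,\dots,\rho_m$ be densities on $[0,1]^d$ with values in $[1/2,K]$, and let $\bar\rho=\frac1m\sum_{i=1}^m\rho_i$. Let $b$ satisfy $\|b\|_\infty\le K$ and $\int b\bar\rho=1$, and put $\eta=\|\rho_0-b\bar\rho\|_\infty$. Suppose that*
$$|D_wF(Z)|\le\gamma(F(Z)+\bar F(Z))+\delta'\qquad\text{for }w\in\{1,b\}\text{ and all }Z\text{ with }|Z|=m+1 .$$
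*For independent $Y_i\sim\rho_i$, let $P=\mathbb EF(\{Y_1,\dots,Y_m\})$ and $P^+=\mathbb EF(\{Y_0,\dots,Y_m\})$. Then*
$$|P^+-P|\le C\left(\gamma+\frac Lm+\eta\sqrt{\frac Lm}\right)(P+P^+)+C(\delta'+e^{-L}),\tag{2}$$
*where $C$ depends only on $K$.*

The idea is that deleting a record with weight $b\approx\rho_0/\bar\rho$ undoes, to first order, the addition of a record drawn from $\rho_0$. The other records are not identically distributed, so this leaves a remainder. We reduce the remainder to terms with two mean-zero factors. Such terms have relative size $L/m$, the square of the usual shuffling bound. The shuffling rate $\sqrt{L/m}$ multiplies only the approximation error $\eta$.

## 5 Gaussian measurement noise

Partition $\mathbb R^d$ into a second grid of *blocks* of side $2\sigma\sqrt L$. Let $n_B$ be the number of true values in block $B$, and set
$$V(x)=\sum_B\min\{n_B,1/\epsilon\}.$$

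**Theorem 5.1 (SDM guarantees for Gaussian data).** *Let $Y_i\sim\mathcal N(x_i,\Sigma_i)$ with $x_i\in\mathbb R^d$ and $\Sigma_i\succeq\sigma^2I$. The curator needs to know only $\sigma$. For a small enough $c=c(d)$, run SDM with $\beta=d$, $h=c\sigma/\sqrt L$ and privacy parameters $(c\epsilon,c\delta)$.*

*The output is $(\epsilon,\delta)$-DP for the true values, also jointly with a $(c\epsilon,c\delta)$-DP mechanism $\mathcal A$ as in Theorem 4.3. The deletion bounds of Theorem 4.3(a) hold with $s\le CL/\epsilon$. If all $\Sigma_i=\sigma^2I$, the expected total number of deletions is at most $CL^{d+1}V(x)$.*

This gives an answer to the quantile problem of [MR], for all levels at once.

**Corollary 5.2 (Quantiles that are actual records).** *Let $d=1$, $Y_i\sim\mathcal N(x_i,\sigma^2)$ and $x_i\in[0,R]$. There is a release, $(\epsilon,\delta)$-DP for the true values, with the following properties with probability $1-O(\delta)$.*

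1. *It contains all but $O((1+R/\sigma)L^2/\epsilon)$ of the records.*
2. *For every rank $r$ such that the cell of the order statistic $Y_{(r)}$ holds more than $CL/\epsilon$ records, it identifies a published record whose rank in $Y$ is within $O(\epsilon^{-1}(L+\log(1+R/\sigma))^3)$ of $r$.*

Both proofs are in Appendix B.

## 6 Optimality guarantees

In this section, "private" means $(\epsilon,\delta)$-DP for the true values. The proofs are in Appendix C.

The first bound holds dataset by dataset, even against a mechanism designed for the dataset at hand. It matches Theorem 5.1 up to the factor $O(L^{d+1})$.

**Theorem 6.1 (Instance optimality).** *Let $Y_i\sim\mathcal N(x_i,\sigma^2I)$, with true values ranging over $\mathbb R^d$. There is $c=c(d)>0$ such that, if $\delta\le c\epsilon$ and $\max_Bn_B\le c/\epsilon^2$, every private deletion mechanism deletes at least $cV(x)$ records in expectation on $x$.*

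Say that a mechanism *publishes half the data* if $\mathbb E_x|S|\ge n/2$ for every $x$. The next theorem shows that the exponents in (1) cannot be improved, including the transition at $\beta=d/2$.

**Theorem 6.2 (The role of smoothness).** *For all $d,\beta,n$ there is a $(\beta,2,1,0)$-regular noise, supported on at most two cells, with the following property. If $\delta\le\epsilon^4$ and a private deletion mechanism publishes half the data, then*
$$n\ge c\,\epsilon^{-\max\{1,\,2d/(d+2\beta)\}}.$$

Our upper bounds deteriorate quickly with $d$. Some superpolynomial dependence is unavoidable.

**Theorem 6.3 (The role of dimension).** *Fix $t>5$, and let $d=\lceil\log^t(1/\epsilon)\rceil$ and $\delta\le\epsilon^7$. Let $Y_i\sim\mathcal N(x_i,\sigma^2I)$, with true values ranging over the ball of radius $\sigma$. If a private deletion mechanism publishes half the data, then, as $\epsilon\to0$,*
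$$n\ge\epsilon^{-2+4/(t-1)+o(1)}.$$

Finally, [MR] passes from pure to approximate DP in order to release noisy records. For deletion mechanisms that keep most of the data, this is necessary.

**Theorem 6.4 (Pure privacy).** *Let $d=1$ and $Y_i\sim\mathcal N(x_i,1)$, with true values in $\{0,R\}$ and $R>0$. On $x=(0,\dots,0)$, a deletion mechanism that is $(\epsilon,0)$-DP for the true values publishes at most $n(e^{\epsilon-R^2/4}+e^{-R^2/32})$ records in expectation.*

## 7 Conclusion

Measurement noise can do more than replace the last sampling step of a quantile mechanism. With Gaussian noise in fixed dimension, it allows most records in crowds of $\tilde O(1/\epsilon)$ or more to be published exactly as observed. This is quadratically better than shuffling, and it is optimal up to logarithms.

The guarantee has limits. It protects true values, so an adversary who already holds someone's noisy record can recognize it. The other individuals' true values may be known, but their noise must be secret. Two independent deletion releases of the same records are not covered. We have not optimized constants or run experiments. The exact logarithmic factors and the exact dependence on the dimension remain open.

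# Appendix

## A Differentially private release by deletion

### A.1 Proof of Lemma 4.4

Let $a$ consist of the output of $\mathcal A$ together with the list of open cells and their noisy counts. The list is $(\epsilon,\delta)$-DP for the records: adding a record either shifts one Laplace variable by $1$, or creates a nonempty cell that opens with probability at most $e^{-\epsilon(2s-1)}\le\delta$. Hence $a$ is $(2\epsilon,2\delta)$-DP for the records.

Write $\mathbb E_Z$ for expectation over $a$ when $Q$ contains $Z$. Let $G_a(Z)$ be the probability of the event when the deletions are carried out using $a$. Then $F(Z)=\mathbb E_ZG_a(Z)$, and privacy of $a$ gives
$$|\mathbb E_ZG_a(Z\setminus y)-F(Z\setminus y)|\le(e^{2\epsilon}-1)F(Z\setminus y)+2\delta.\tag{3}$$
So $D_wF(Z)$ differs from $\mathbb E_ZD_wG_a(Z)$ by at most $CK(\epsilon\bar F(Z)+\delta)$.

Let $k=|Z|\ge s$. If $Q$ is not open, then $D_wG_a(Z)=0$. The event $\hat N_Q>2k$ has probability at most $\delta$, and always $|D_wG_a(Z)|\le K$. It remains to consider a fixed $a$ with $2s\le\hat N_Q\le2k$.

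Let $G(Z,g)$ be the probability of the event given also the coefficients $g=(g_\iota)$ of the field in $Q$. It is affine in the probability $q_y$ of keeping $y$, and it equals $G(Z\setminus y,g)$ at $q_y=0$. Therefore
$$q_y\frac{\partial G(Z,g)}{\partial q_y}=G(Z,g)-G(Z\setminus y,g).$$
Moving $g$ in the direction $(w_\iota)$ changes $\tau(y)$ at rate $\lambda w(y)$, where $\lambda=s/(\hat N_Q\sqrt{2L})$. The function $G(Z,\cdot)$ is Lipschitz, and almost everywhere its derivative in this direction is
$$\partial_wG(Z,g)=\lambda\sum_{y\in Z}w(y)\,\mathbb 1_{\tau(y)>0}\,\big(G(Z\setminus y,g)-G(Z,g)\big).$$
Since $\mathbb P(\tau(y)\le0)\le e^{-L}$, we obtain
$$|D_wG_a(Z)|\le\frac{|\mathbb E_g\partial_wG(Z,g)|}{k\lambda}+Ke^{-L}.$$

Gaussian integration by parts gives $\mathbb E_g\partial_wG=\mathbb E_g[\xi G]$, where $\xi=\sum_\iota w_\iota g_\iota$ has standard deviation at most $K\Gamma$. Splitting at $\sqrt{2L}$ standard deviations and using $0\le G\le1$,
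$$|\mathbb E_g[\xi G]|\le K\Gamma\big(\sqrt{2L}\,G_a(Z)+e^{-L}\big).$$
Finally, $k\lambda\ge s/(2\sqrt{2L})$ and $4L\Gamma/s\le\epsilon$. Thus $|D_wG_a(Z)|\le K\epsilon G_a(Z)+2K\delta$, and averaging over $a$ proves the lemma. ∎

### A.2 Mean-zero factors

For bounded functions $f$ on $[0,1]^d$, introduce commuting symbols $[f]$ that are linear in $f$. Define a linear functional on polynomials in these symbols by
$$\mathbb F([f_1]\cdots[f_k])=\int F(\{y_1,\dots,y_k\})\prod_{l=1}^kf_l(y_l)\,dy .$$
For a density $\rho$, multiplying by $[\rho]$ adds an independent record with that density. In particular, $[1]$ adds a uniform record, and should not be confused with the scalar $1$.

**Lemma A.1.** *Let $\Pi$ be a product of $l\ge8L$ symbols of densities that are at least $1/2$. Let $f,g$ have integral zero and sup norm at most $1$. Then, for an absolute constant $C$,*
$$|\mathbb F([f]\Pi)|\le C\sqrt{L/l}\;\mathbb F([1]\Pi)+Ce^{-L},$$
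$$|\mathbb F([f][g]\Pi)|\le C(L/l)\,\mathbb F([1]^2\Pi)+Ce^{-L}.$$

*Proof.* Write each factor as $[\rho]=\frac12[1]+\frac12[2\rho-1]$, noting that $2\rho-1$ is a density. This expresses $\Pi$ as an average of terms $[1]^j\Pi'$, where $\Pi'$ is a product of symbols of densities and $j\sim\mathrm{Bin}(l,1/2)$. The terms with $j<l/4$ have total weight at most $e^{-l/8}\le e^{-L}$, and each contributes at most $1$.

Fix a term with $j\ge l/4$. By symmetry of $F$, the quantity $\mathbb F([f][1]^j\Pi')$ is the integral defining $\mathbb F([1]^{j+1}\Pi')$ with the extra weight
$$\frac1{j+1}\sum_tf(U_t),$$
where the $U_t$ are the $j+1$ uniform records. Likewise, $\mathbb F([f][g][1]^j\Pi')$ is the integral defining $\mathbb F([1]^{j+2}\Pi')$ with the weight
$$\frac{\sum_tf(U_t)\sum_tg(U_t)-\sum_tf(U_t)g(U_t)}{(j+2)(j+1)},$$
where the sums now run over $j+2$ uniform records.

Both weights lie in $[-1,1]$. By Hoeffding's inequality, outside an event of probability $4e^{-L}$, their absolute values are at most $\sqrt{2L/(j+1)}$ and $(2L+1)/(j+1)$ respectively. Since $0\le F\le1$, averaging over the terms gives both claims. ∎

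### A.3 Proof of Lemma 4.5

In this proof, constants depend only on $K$. Let $k=m+1$ and $\Pi=[\rho_1]\cdots[\rho_m]$. Let $\Pi_i$ and $\Pi_{ij}$ be $\Pi$ with the indicated factors omitted. Put
$$u_i=\bar\rho-\rho_i,\qquad \Delta_f=\textstyle\int f-[f].$$
Each $u_i$ has integral zero, and $P-P^+=\mathbb F(\Delta_{\rho_0}\Pi)$.

Call a polynomial $X$ *negligible*, written $X\approx0$, if $|\mathbb F(X)|$ is bounded by the right side of (2). All constants below are uniform in $i$ and $j$, so averages of negligible terms are negligible. We use three facts.

**(F1)** If $X$ is obtained from $\Pi$ or $[\rho_0]\Pi$ by replacing at most two factors with symbols of functions bounded by $C$, then $|\mathbb F(X)|\le C(P+P^+)$. This holds because $\rho_i\ge1/2$ and $F\ge0$.

**(F2)** If $f,g$ have integral zero and are bounded by $C$, then $[f][g]\Pi_i\approx0$ and $[f][g]\Pi_{ij}\approx0$. This follows from Lemma A.1 and (F1), since $m-2\ge8L$.

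**(F3)** Let $f_0,\dots,f_m$ be obtained from $\rho_0,\dots,\rho_m$ by replacing at most two of them with functions bounded by $C$. Then for $w\in\{1,b\}$,
$$\frac1k\sum_{l=0}^m\Delta_{wf_l}\prod_{l'\ne l}[f_{l'}]\approx0 .$$
Indeed, $\mathbb F$ of the left side equals $\int D_wF(\{y_0,\dots,y_m\})\prod_lf_l(y_l)\,dy$. Now apply the hypothesis on $D_wF$ and the bound $\prod_l|f_l(y_l)|\le C\prod_l\rho_l(y_l)$. Against $\prod_l\rho_l(y_l)$, the function $F$ integrates to $P^+$, and $\bar F$ integrates to at most $C(P+P^+)$ by (F1).

*Step 1: weight $1$.* Fix $i\ge1$ and apply (F3) with $w=1$ to the functions $\bar\rho$, $u_i$ and $\rho_j$ for $1\le j\le m$, $j\ne i$. We have $\Delta_{u_i}=-[u_i]$. Since $[\bar\rho]=[\rho_j]+[u_j]$, we also have
$$\Delta_{\rho_j}[\bar\rho][u_i]\Pi_{ij}=\Delta_{\bar\rho}[u_i]\Pi_i+[u_i][u_j]\Pi_{ij}.$$
So (F3) reads
$$\frac mk\Delta_{\bar\rho}[u_i]\Pi_i-\frac1k[u_i][\bar\rho]\Pi_i+\frac1k\sum_{j\ne i}[u_i][u_j]\Pi_{ij}\approx0 .$$
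The second term is negligible by (F1) and the third by (F2). Hence
$$\Delta_{\bar\rho}[u_i]\Pi_i\approx0 .\tag{4}$$

*Step 2: weight $b$.* Apply (F3) with $w=b$ to $\bar\rho,\rho_1,\dots,\rho_m$. Using $[\bar\rho]\Pi_i=\Pi+[u_i]\Pi_i$ and $\sum_{i=1}^m\Delta_{b\rho_i}=m\Delta_{b\bar\rho}$, we get
$$\Delta_{b\bar\rho}\Pi+\frac1k\sum_{i=1}^m\Delta_{b\rho_i}[u_i]\Pi_i\approx0 .$$
With $\kappa_i=\int b\rho_i$, we can write $\Delta_{b\rho_i}=\kappa_i\Delta_{\bar\rho}+[\kappa_i\bar\rho-b\rho_i]$. The function in the last bracket is bounded and has integral zero. By (4) and (F2), every summand is negligible. Hence $\Delta_{b\bar\rho}\Pi\approx0$.

*Step 3: the approximation error.* Since $\int b\bar\rho=1$,
$$\Delta_{\rho_0}\Pi=\Delta_{b\bar\rho}\Pi-[\rho_0-b\bar\rho]\Pi .$$
The function $\rho_0-b\bar\rho$ has integral zero and sup norm $\eta\le C$. So the last term is negligible by the first bound of Lemma A.1 and (F1). Thus $\Delta_{\rho_0}\Pi\approx0$, which is (2). ∎

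### A.4 Proof of Theorem 4.3

**Deletions.** For the expectation bound we may assume $N_Q>4s$. The event $\hat N_Q<N_Q/2$ contributes at most $N_Qe^{-\epsilon N_Q/2}\le s$. Otherwise $Q$ is open, and each record is deleted with probability at most $\mathbb E|\tau(y)|\le2s/\hat N_Q\le4s/N_Q$. The total is at most $5s$.

For the second bound, note that except with probability $ne^{-\epsilon s/2}+ne^{-L}$, we have $|\hat N_Q-N_Q|\le s/2$ in all nonempty cells and $W(y)\le\sqrt{2L}$ at all records in open cells. Then a cell that is not open has at most $2.5s$ records. In an open cell, the number of deletions is a sum of independent indicators with mean at most $2sN_Q/\hat N_Q\le2.5s$. By the Chernoff bound, it exceeds $5s$ with probability at most $e^{-5s/6}$. Over all cells, these failure probabilities sum to at most $\delta$.

**Privacy.** Fix an event and an individual, whom we label $0$. Let $P^+$ be the probability of the event. Let $P$ be its probability when $Y_0$ is removed before $\mathcal A$ and SDM are run, with all parameters unchanged. We show that
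$$|P^+-P|\le C\epsilon(P+P^+)+C(\delta+n\zeta).\tag{5}$$

Condition on the cell of every record, and on the positions of all records outside the cell $Q$ of $Y_0$. At a cost of $n\zeta$, we may assume that $Q$ is regular for every record in it. These records are then independent, with rescaled densities $\rho_0,\dots,\rho_m\in\mathcal R(\beta,H)$. It suffices to prove (5) conditionally and then average. Let $F$ be as in Lemma 4.4.

Suppose first that $m+1<s$. Then $Q$ is open with probability at most $\delta$. When it is not open, $G_a(Z)=G_a(Z\setminus y)$. So (5) follows from (3), which holds for $Z$ of any size.

Now suppose that $m+1\ge s$. The function $f=\rho_0/\bar\rho$ has $\|f\|_\beta\le C$, because $\bar\rho\in\mathcal R(\beta,H)$ is bounded below. On each dyadic subcube of side $2^{-j}$, let $f_j$ be the Taylor polynomial of $f$ of degree $\ell$ at the center. Then $\|f-f_j\|_\infty\le C2^{-\beta j}$.

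Put $f_{-1}=0$. By equivalence of norms on polynomials of bounded degree, $f_j-f_{j-1}$ has coefficients at most $C2^{-\beta j}$ in the $M2^{jd}$ functions $\psi_\iota$ of level $j$. Hence $f_J$ has an expansion in the $\varphi_\iota$ whose squared coefficients sum to at most
$$C\sum_{j=0}^J2^{jd}\,4^{-\beta j}\,\frac{\Gamma}{2^{j(d/2-\beta)}}=C\Gamma^2 .$$
The constant function $1$ has an expansion with the single coefficient $\sqrt{M\Gamma}\le C\Gamma$.

Set $b=f_J+1-\int f_J\bar\rho$, so that $\int b\bar\rho=1$. Since $\int f\bar\rho=1$, we have $\eta=\|\rho_0-b\bar\rho\|_\infty\le C2^{-\beta J}$. Lemma 4.4 applies to both $w=1$ and $w=b$ with $K=C$. So Lemma 4.5 applies with $\gamma=C\epsilon$ and $\delta'=C\delta$. As $m\ge s/2$, the definition of $s$ gives $m\ge10L$, $L/m\le\epsilon$ and $\eta\sqrt{L/m}\le C\epsilon$. This proves (5).

When $C\epsilon\le1/2$, inequality (5) bounds each of $P$ and $P^+$ by $e^{3C\epsilon}$ times the other, plus $2C(\delta+n\zeta)$. Since $P$ does not depend on $x_0$, applying this to two values of $x_0$ proves (b). ∎

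## B Gaussian measurement noise

### B.1 Proof of Theorem 5.1

The gradient of the log-density at $Y_i$ has law $\mathcal N(0,\Sigma_i^{-1})$. For $K\ge1$, all its entries are at most $K\sqrt L/\sigma$ in absolute value, except with probability $\zeta=2de^{-K^2L/2}$. The entries of the Hessian are at most $\sigma^{-2}$ in absolute value.

Outside the exceptional event, rescale the cell of $Y_i$ to $[0,1]^d$. The log-density becomes a quadratic polynomial whose gradient at one point has entries bounded by $cK$, and whose Hessian has entries bounded by $c^2$. If $cK\le1/(10d)$, its oscillation on the cube is less than $\log2$. The conditional density then lies in $[1/2,2]$ and belongs to $\mathcal R(d,H)$, for some $H$ depending only on $d$.

The constant $C$ of Theorem 4.3 therefore does not depend on $K$. Choose $K=K(d)$ so that $Cn\zeta\le\delta/2$, and then choose $c$ small enough. This gives privacy, and (1) gives $s\le CL/\epsilon$.

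Now let $\Sigma_i=\sigma^2I$. For a block $B$, let $B^*$ be the union of the $3^d$ blocks that equal or touch it. Call a record *stray* if its true value is in $B$ but it falls outside $B^*$. Each record is stray with probability at most
$$\zeta_0=2de^{-2L}.$$
Since $B^*$ meets at most $CL^d$ cells, the expected number of deletions is at most
$$n\zeta_0+\sum_B\min\{n_B,CL^ds\}\le CL^{d+1}V(x),$$
where we used $n\zeta_0\le2d$ and $V(x)\ge1$. ∎

### B.2 Proof of Corollary 5.2

With probability $1-O(\delta)$, all records lie in $[-2\sigma\sqrt L,\,R+2\sigma\sqrt L]$. This interval meets $T=O((1+R/\sigma)L)$ cells. Each loses at most $5s$ records, which gives the first claim.

Let $\mathcal A$ be the binary tree mechanism [CSS11] on these cells. It adds Laplace noise of scale $O(\epsilon^{-1}\log T)$ to the count of each dyadic range of cells. By a union bound, with probability $1-\delta$ it gives the number of records to the left of every cell within $\alpha=O(\epsilon^{-1}\log^3(T/\delta))$. The pair $(\mathcal A(Y),S)$ is private by Theorem 5.1.

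Estimate the rank of a published record by this count plus its rank among the published records of its cell. The error is at most $\alpha+5s$. For a target $r$, return the record whose estimate is closest to $r$.

If the cell of $Y_{(r)}$ has more than $5s$ records, some published record has true rank within $5s$ of $r$. The returned record therefore has true rank within $2\alpha+15s$ of $r$. ∎

## C Optimality guarantees

We use group privacy: if $x$ and $x'$ differ in $j$ entries, then $\mathbb P_x(E)\le e^{j\epsilon}(\mathbb P_{x'}(E)+j\delta)$ for every output event $E$.

### C.1 Proof of Theorem 6.1

Keep $B^*$ and $\zeta_0$ from Appendix B.1, and let $B^{**}$ be the union of the $5^d$ blocks centered on $B$. Note that $n\zeta_0\le2d\delta\le2dc$. Call $B$ *heavy* if $n_B\ge1/\epsilon$.

*Heavy blocks.* Let $j=\lceil1/\epsilon\rceil$, and form $x'$ by moving $j$ true values from $B$ to outside $B^{**}$. Let $N$ and $N'$ count the records in $B^*$ under $x$ and $x'$. For small $c$ we have $\mathbb EN'\le\mathbb EN-j/2$. Both counts have variance at most
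$$\mathbb EN\le5^dc/\epsilon^2+1\le(5^d+1)cj^2,$$
where the last step uses $1\le n_B\le c/\epsilon^2$.

Let $E$ be the event that at least $\mathbb EN-j/4$ published records lie in $B^*$. Chebyshev's inequality gives $\mathbb P_{x'}(E)\le16(5^d+1)c$. Since $j\epsilon\le2$ and $j\delta\le2c$, group privacy gives $\mathbb P_x(E)\le1/4$ for small $c$. Also $\mathbb P_x(N\le\mathbb EN-j/8)\le1/4$. So at least $j/16$ records in $B^*$ are deleted in expectation.

*Blocks with no heavy block in $B^{**}$.* Form $x'$ by moving all true values out of $B^{**}$. There are at most $5^d/\epsilon$ of them. Under $x'$, some record falls in $B^*$ with probability at most $n\zeta_0$. Under $x$, a record in $B^*$ is therefore published with probability at most $e^{5^d}(n\zeta_0+5^dc)\le1/4$. With probability at least $3/4$ no record is stray. So at least $n_B/2$ records in $B^*$ are deleted in expectation.

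Every remaining block contributes at most $1/\epsilon$ to $V(x)$ and can be charged to a heavy block in $B^{**}$. Each heavy block is charged at most $5^d$ times. Each record lies in $3^d$ of the sets $B^*$. Summing over blocks, and decreasing $c$ if needed, proves the theorem. ∎

### C.2 A tracing lemma

**Lemma C.1.** *Let all individuals share one noise model, and let $x_1,\dots,x_n$ be i.i.d. Let $v(x_1)\in\{\pm1\}^r$ have mean zero and identity covariance. Put $u(y)=\mathbb E[v(x_1)\mid Y_1=y]$ and $a^2=\mathbb E\|u(Y_1)\|^2$. Suppose that, for an independent copy $Y_1'$ of $Y_1$,*
$$\mathbb P\big(\|u(Y_1)\|^2\ge a^2/2\big)\ge\frac34,\qquad \mathbb E|\langle u(Y_1),u(Y_1')\rangle|\le\frac{a^2}{16n}.$$
*If a private deletion mechanism publishes half the data, then $a\le46\sqrt n\,(\epsilon+\sqrt{\delta r})$.*

*Proof.* Let $U=\sum_{y\in S}u(y)$ and $T_i=\langle v(x_i),U\rangle$. Given $Y$, the output is independent of $x$. In expectation, at least $n/4$ published records have $\|u\|^2\ge a^2/2$. Hence
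$$\sum_i\mathbb ET_i=\mathbb E\Big\langle\sum_iu(Y_i),U\Big\rangle\ge\frac{na^2}8-n^2\frac{a^2}{16n}=\frac{na^2}{16}.$$
The same bound on cross terms gives $\mathbb E\|U\|^2\le2na^2$, so $\mathbb ET_i^2\le2rna^2$.

Let $U'$ be computed from a run in which $x_i$ is replaced by an independent copy, and let $T_i'=\langle v(x_i),U'\rangle$. Then $\mathbb ET_i'=0$ and $\mathbb E(T_i')^2\le2na^2$.

Given the true values and the copy, let $\mu$ and $\mu'$ be the output laws of the two runs. They satisfy $|\mu-\mu'|\le(e^\epsilon-1)\mu'+\nu$, where
$$\nu=(\mu-e^\epsilon\mu')_++(e^{-\epsilon}\mu'-\mu)_+\le\mu+\mu'.$$
By privacy, $\nu$ has mass at most $2\delta$. The Cauchy–Schwarz inequality now gives
$$\mathbb ET_i\le2\epsilon\,\mathbb E|T_i'|+\sqrt{2\delta\big(\mathbb ET_i^2+\mathbb E(T_i')^2\big)}\le a\sqrt{8n}\,(\epsilon+\sqrt{\delta r}).$$
Comparing the two bounds proves the claim. ∎

### C.3 Proof of Theorem 6.2

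We may assume $\epsilon<1/2$ and $n\le\epsilon^{-2}$, since otherwise the claim is immediate.

For $\beta\ge d/2$, let the true value select one of two cells, and let the record be uniform on that cell. Suppose $n\le1/\epsilon$ and everyone selects the first cell. Compare with the dataset in which everyone selects the second. Group privacy shows that $S$ is nonempty with probability at most $en\delta<1/2$, so the mechanism does not publish half the data.

For $\beta<d/2$, fix a smooth function $\psi$ with compact support in $(0,1)^d$ such that $\int\psi=0$, $|\psi|\le1$, and $|\psi|=1$ on a set of volume at least $3/4$. Split the unit cube into $r=\lceil(22n)^{1/d}\rceil^d\le Cn$ equal subcubes, and let $\psi_j$ be the copy of $\psi$ on the $j$-th one. For $x\in\{\pm1\}^r$, set
$$p(y\mid x)=1+\lambda\sum_{j=1}^rx_j\psi_j(y),\qquad \lambda=cr^{-\beta/d}.$$
For small $c$, these densities lie in $\mathcal R(\beta,2)$.

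Take $x$ uniform and $v(x)=x$. Then $Y_1$ is uniform and $u(y)=\lambda(\psi_j(y))_j$. So $\frac34\lambda^2\le a^2\le\lambda^2$, and $\|u(Y_1)\|=\lambda$ with probability at least $3/4$. Moreover,
$$\mathbb E|\langle u(Y_1),u(Y_1')\rangle|\le\lambda^2/r\le a^2/(16n).$$
Since $\delta r\le C\epsilon^2$, Lemma C.1 gives $n^{-\beta/d}\le C\epsilon\sqrt n$. Rearranging gives $n\ge c\,\epsilon^{-2d/(d+2\beta)}$. ∎

### C.4 Proof of Theorem 6.3

We may assume $\sigma=1$ and $n\le\epsilon^{-2}$. Put
$$\Lambda=\log(1/\epsilon),\qquad k=\left\lceil\frac{4\Lambda+6}{(t-1)\log\Lambda}\right\rceil,\qquad r=\binom dk .$$
For small $\epsilon$ we have $k\le\Lambda$ and $d\ge1000k^2$. Since $t>5$, we also have
$$256\epsilon^{-4}\le(d/k)^k\le r\le d^k\le\epsilon^{-5}.$$

Let each true value be $z/\sqrt d$, with $z$ uniform on $\{\pm1\}^d$. Let $v$ list the products $\prod_{j\in I}z_j$ over sets $I$ of size $k$. Then $u_I(y)=\prod_{j\in I}\chi_j$, where $\chi_j=\tanh(y_j/\sqrt d)$. For a random record, the $\chi_j$ are independent and symmetric.

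The inequalities $w^2-w^4\le\tanh^2w\le w^2$ give
$$\theta:=\mathbb E\chi_1^2\ge\frac{1-10/d}{d},\qquad \mathbb E\chi_1^4\le\frac{10}{d^2}\le11\theta^2 .$$
Thus $a^2=r\theta^k\ge1/(2\,k!)$. For independent uniform $k$-sets $I$ and $I'$,
$$\frac{\mathbb E\|u\|^4}{a^4}\le\mathbb E\,11^{|I\cap I'|}\le\left(1+\frac{10k}d\right)^k\le e^{0.01}.$$
Chebyshev's inequality gives the first hypothesis of Lemma C.1.

The $u_I$ are orthogonal, so $\mathbb E\langle u(Y_1),u(Y_1')\rangle^2=a^4/r$. This gives the second hypothesis, because $r\ge256n^2$. Since $\delta r\le\epsilon^2$, the lemma yields
$$n\ge\frac1{2\cdot92^2\,k!\,\epsilon^2}.$$
Finally, $k!\le\Lambda^k=\epsilon^{-4/(t-1)-o(1)}$. ∎

### C.5 Proof of Theorem 6.4

Let $x=(R,\dots,R)$, and let $x^{(i)}$ be $x$ with entry $i$ replaced by $0$. Consider the output event
$$E=\Big\{\sum_{y\in S}e^{R^2/2-Ry}>e^\epsilon n\Big\}.$$
A change of measure gives
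$$\frac1n\sum_i\mathbb P_{x^{(i)}}(E)=\mathbb E_x\Big[\mathbb 1_E\,\frac1n\sum_ie^{R^2/2-RY_i}\Big].$$
By privacy, the left side is at most $e^\epsilon\mathbb P_x(E)$. The right side is strictly larger than this unless $\mathbb P_x(E)=0$. So $E$ has probability zero under $x$, and by absolute continuity also under $(0,\dots,0)$.

Consequently, at most $ne^{\epsilon-R^2/4}$ published records are at most $R/4$. Under $(0,\dots,0)$, the expected number of records above $R/4$ is at most $ne^{-R^2/32}$. Adding the two bounds proves the theorem. ∎
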